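# FOLDED NEWTON POLYTOPES FOR SUMS OF HERMITIAN SQUARES AND COMMUTATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a Newton polytope theorem for sums of hermitian squares and commutators that takes the order of the letters into account. Let $f$ be a real polynomial in symmetric noncommuting variables, with $N\ge1$ terms and of degree at most $2k$ in each variable. We show that all such decompositions of $f$ draw their words from one explicit list of length at most $((k+1)4^kN)^k$, whatever the total degree and the number of variables. For fixed $k$ the list is computed in polynomial time. The list given by the Newton cyclic chip method can have factorial length even for $N=k=1$. The exponent of $N$ is optimal: for each fixed $k$, some decomposable polynomials of this kind require $\Omega(N^k)$ hermitian squares.

## 1. Introduction

The question considered here is which words are needed to write a polynomial in noncommuting variables (nc polynomial) as a sum of hermitian squares and commutators. We show that they are assembled from pieces obtained by folding the terms of the polynomial. For a fixed bound on the degree in each variable, this determines the worst-case size of the Gram matrix up to a constant factor.

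**1.1. Motivation.** Let $\Theta^2$ be the cone of sums of hermitian squares and commutators. Its elements have nonnegative trace on all tuples of symmetric matrices. Certificates of this kind are used in trace optimization [BKP16], and they played a role in work on the Bessis-Moussa-Villani conjecture [KS08]. One finds them by solving a semidefinite program whose matrix variable is indexed by a list of words, so the length of that list governs the cost.

Without commutators, short lists are available. The Newton chip method of Klep and Povh [KP10] uses suffixes of the terms of $f$, and their number is linear in the number of terms and in the degree. With commutators, a hermitian square can cancel against a rotation of a cross term, and these suffixes no longer suffice.

**1.2. Related work and contribution.** Burgdorf, Cafuta, Klep and Povh [BCKP13, Proposition 3.7 and Lemma 3.8] carried Reznick's Newton polytope theorem [Rez78] over to $\Theta^2$. Write $\mathbf d(w)\in\mathbb N_0^n$ for the vector of letter counts of a word $w$, and $f_{[v]}$ for the sum of the coefficients of $f$ over the cyclic class of $v$. Their *Newton cyclic chip method* keeps the words $w$ with

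$$2\,\mathbf d(w)\in\operatorname{conv}\{\mathbf d(v)\mid f_{[v]}\ne0\}.\tag{1}$$

This condition ignores the order of the letters. For the single term $X_d\cdots X_1X_1\cdots X_d$ it keeps $d!$ words. The same authors prune the list afterwards by a zero diagonal test [BCKP13, Section 3.4]; see [KKW05] for the commutative counterpart. That test starts from the full list (1), and we know of no earlier bound on its output of the kind proved below.

Condition (1) is also the basis reduction used in [BKP16, §3.3] and [WM20, Remark 5.1]. The sparse hierarchies of [KMP19, WM20] work with smaller blocks, but an individual level is in general only a relaxation. For commutative polynomials with $N$ terms and individual degree $O(k)$, Bhargava, Saraf and Volkovich [BSV18] bound the number of lattice points in the Newton polytope by $N^{O(k^2\log n)}$. In (1), each lattice point further contributes all of its orderings.

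The contribution of this paper is as follows.

(a) For every nc polynomial we replace (1) by a finer condition, given by *folded Newton polytopes*. It implies that each word of a certificate is a product of at most $\kappa(f)$ factors of cyclic permutations of terms of $f$. The *thickness* $\kappa(f)$ is a combinatorial invariant which is at most $k$ when $f$ has degree at most $2k$ in each variable (Theorem 3.7).

(b) If $f$ moreover has $N\ge1$ terms and degree at most $2d$, the number of admissible words is at most
$$\min\Big\{\big((k+1)4^{k}N\big)^{k},\ \big(1+Nd(d+1)\big)^{\kappa(f)}\Big\}.$$
For a fixed bound on the thickness, and in particular for fixed $k$, membership in $\Theta^2$ reduces in polynomial time to a semidefinite feasibility problem (Corollary 3.11).

(c) For each fixed $k$ we construct members of $\Theta^2$ with at most $N$ terms and individual degree at most $2k$ that need $\Omega(N^k)$ squares (Theorem 4.3). Hence no choice of basis and no facial reduction can lower the exponent.

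Several ingredients have precedents. Mediated sets and the associated sums of binomial squares are due to Reznick [Rez89] in the commutative case, and Section 3.1 adapts them. Cutting a cyclic word and reflecting the two arcs is the mechanism of the chessboard estimate [FILS78]. Folds of a strip at its ends appear in [ABD+04], and a related notion of walking on a word is studied in [PH22]. The new step is to follow the position of each letter through repeated reflections.

## 2. Preliminaries

**2.1. Words, certificates and roots.** Let $\mathbb R\langle\underline X\rangle$ be the free algebra on $X_1,\dots,X_n$, with the involution $*$ that fixes the letters and reverses words. The empty word is $1$, and $|w|$ is the length of $w$. A *factor* of a word is a block of consecutive letters.

We write $f\sim g$ if $f-g$ is a sum of commutators. Two words are equivalent exactly when one is a rotation of the other, and $f\sim g$ exactly when $f_{[v]}=g_{[v]}$ for all words $v$. A *certificate* for $f$ is a relation
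$$f\sim\sum_{i=1}^r g_i^*g_i,$$
and $\Theta^2$ is the set of polynomials that have one. The *words of the certificate* are those occurring in some $g_i$.

We identify a finite set $V$ of words with the column vector listing it. Certificates with words in $V$ correspond to positive semidefinite *tracial Gram matrices* $G$, that is, to relations $f\sim V^*GV$. Here $G=\sum_iG_iG_i^t$, where $G_i$ is the coefficient vector of $g_i$. In particular $\operatorname{rank}G\le r$.

We use the following known fact.

**Lemma 2.1** ([KS08, Lemma 3.2]). *If $\sum_i g_i^*g_i\sim0$, then all $g_i$ are zero.*

**Definition 2.2.** A word $u$ is a *root* of $f$ if $f_{[u^*u]}>0$. The set of roots is $R(f)$.

**Lemma 2.3.** *For each word $c$ there are at most two words $u$ with $u^*u\sim c$. If $f$ has at most $N$ terms, then $|R(f)|\le2N$. Moreover, $R(f)$ is closed under $*$.*

*Proof.* The case $c=1$ is clear. Otherwise repeat $c$ periodically in both directions. Call a gap between two consecutive letters a mirror if the sequence is symmetric about it. Every $u$ with $u^*u\sim c$ is the factor of length $|c|/2$ that starts at some mirror.

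Reflection in a mirror permutes the mirrors. So the mirrors, if there are any, are equally spaced, say at distance $e$. Composing two adjacent reflections shows that $2e$ is a period. Hence at most two different factors of a given length start at mirrors. This proves the first two claims. The last follows from $uu^*\sim u^*u$. ∎

**2.2. Folds and walks.** A *left fold* and a *right fold* of a word are the replacements
$$a^*ab\longmapsto ab,\qquad baa^*\longmapsto ba\qquad(|a|\ge1).\tag{2}$$
A *chip* of $u$ is a word obtained from $u$ by zero or more folds. Every chip of $u$ is a factor of $u$. The *chips of $f$* are the chips of its roots. By Lemma 2.3 they form a set closed under $*$.

For a word $w$ of length $\ell$, let $P_w$ be the path with vertices $0,\dots,\ell$. Edge number $j$ joins $j-1$ to $j$ and carries the $j$-th letter of $w$. The *label* of a walk on $P_w$ is the word read along it. Walks of length zero are allowed. We write $\gamma^*$ for the reversed walk and use juxtaposition for concatenation. The vector $\theta(\gamma)\in\mathbb N_0^\ell$ records how often $\gamma$ crosses each edge, in either direction.

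Folds of walks are defined by (2), with $a$ and $b$ now walks. A walk is *straight* if it never changes direction, and *foldable* if zero or more folds make it straight. We record two immediate facts.

* A fold replaces a walk by a subwalk that uses the same set of edges. So a foldable walk $\gamma$ has a straight subwalk, called a *spine*, which crosses every edge used by $\gamma$ and whose label is a chip of the label of $\gamma$.
* Every sequence of folds from a word $u$ to a word $z$ lifts to a foldable walk on $P_z$ with label $u$. Start with the straight walk labelled $z$ and undo the folds in reverse order.

**Definition 2.4.** The *thickness* $\kappa(u)$ is the largest number of times that a foldable walk with label $u$, on any path $P_w$, crosses a single edge. We put $\kappa(1)=0$ and $\kappa(f)=\max_{u\in R(f)}\kappa(u)$, with $\kappa(f)=0$ if there are no roots.

All crossings of an edge read the same letter. Therefore
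$$\kappa(f)\le k\quad\text{if $f$ has degree at most $2k$ in each variable.}\tag{3}$$
The thickness can be much smaller: a nonempty word that admits no fold has thickness $1$.

**Lemma 2.5.** *The reversal and all subwalks of a foldable walk are foldable.*

*Proof.* Reversal exchanges left and right folds. For subwalks we use induction on the number of folds, the straight case being clear. By symmetry let $\gamma=\alpha^*\delta$, where $\delta=\alpha\beta$ needs fewer folds than $\gamma$.

A subwalk lying within $\delta$ or within $\alpha^*$ is, up to reversal, a subwalk of $\delta$. Any other subwalk has the form $\delta_1^*\delta_2$, where $\delta_1,\delta_2$ are initial segments of $\delta$ of positive length. If $\delta_1$ is no longer than $\delta_2$, a left fold takes it to $\delta_2$. Otherwise a right fold takes it to $\delta_1^*$. The induction hypothesis applies in every case. ∎

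**Lemma 2.6.** *A nonempty word $u$ has at most $4^{\kappa(u)-1}$ chips.*

*Proof.* Call a change of direction a turn. We claim that a foldable walk $\gamma$ crossing each edge at most $t\ge1$ times has at most $2^t-2$ turns. For $t=1$ this is clear. For $t\ge2$ write $\gamma=\gamma_1\sigma\gamma_2$ with $\sigma$ a spine. The walks $\gamma_1,\gamma_2$ are foldable by Lemma 2.5, and each crosses every edge at most $t-1$ times. By induction $\gamma$ has at most $2(2^{t-1}-2)+2=2^t-2$ turns. If the spine is a final segment of $\gamma$, the same count gives at most $2^{t-1}-1$ turns, and this also holds for $t=1$.

Write $u=u_1\cdots u_\ell$ in letters. Let $I=\{0=i_0<\dots<i_m\}$ be the set of all $i$ such that left folds alone reduce $u$ to $u_{i+1}\cdots u_\ell$. For each $s\ge1$ there is $s'<s$ such that $u_{i_{s'}+1}\cdots u_{2i_s-i_{s'}}$ is a palindrome. Its central factor $u_{i_{s-1}+1}\cdots u_{2i_s-i_{s-1}}$ is then a palindrome too. So one can fold successively at $i_1,\dots,i_m$.

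Lift this sequence of folds to a walk. Undoing a fold adds at least one turn, and the spine is a final segment. Hence $m\le2^{\kappa(u)-1}-1$, that is, $|I|\le2^{\kappa(u)-1}$.

A left fold that is possible for $u_{i+1}\cdots u_j$ is also possible for $u_{i+1}\cdots u_\ell$. So after any sequence of folds, the number of letters removed on the left belongs to $I$. Symmetrically, there are at most $2^{\kappa(u)-1}$ possibilities on the right. ∎

## 3. The folded Newton chip method

In this section we derive a combinatorial constraint on the words of a certificate (Section 3.1), convert it into a polytope condition and a size bound (Section 3.2), and give the resulting algorithm (Section 3.3).

**3.1. Mediated sets of words.**

**Definition 3.1.** Let $R$ be a set of words. A finite set $V$ of words is *$R$-mediated* if for every $v\in V\setminus R$ there are $p_v,q_v\in V$ with
$$p_v\ne q_v,\qquad p_v^*q_v\sim v^*v.\tag{4}$$

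Applying the involution to (4) gives $q_v^*p_v\sim v^*v$. Hence
$$\Delta_v:=\tfrac12(p_v-q_v)^*(p_v-q_v)\sim\tfrac12(p_v^*p_v+q_v^*q_v)-v^*v.\tag{5}$$
After fixing the pairs in (4), we associate with $V$ a Markov chain. It moves from $v\notin R$ to $p_v$ or $q_v$ with probability $\frac12$ each, and it stops on reaching $R$.

**Lemma 3.2.** *The set $V$ of words of a certificate for $f$ is $R(f)$-mediated.*

*Proof.* The Gram matrix $G$ of the certificate has positive diagonal, and for $v\in V$,
$$f_{[v^*v]}=\sum_{p,q\in V,\ p^*q\sim v^*v}G_{p,q}.$$
If $v$ is not a root, the left side is at most $0$. The sum contains $G_{v,v}$, so it must also contain an off-diagonal entry. ∎

**Lemma 3.3.** *No nonempty set is $\varnothing$-mediated.*

*Proof.* The Markov chain of such a set is finite and never stops, so it has a stationary distribution $\mu$. By (5), $\sum_v\mu_v\Delta_v\sim0$. Since $p_v\neq q_v$, this contradicts Lemma 2.1. ∎

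**Proposition 3.4.** *If $V$ is $R$-mediated and $R\subseteq V$, then $\sum_{u\in R}u^*u$ has a positive definite tracial Gram matrix indexed by $V$.*

*Proof.* The set of states reachable from any given state meets $R$, since it would otherwise be $\varnothing$-mediated. So the finite chain stops in finite expected time.

Start one particle at each state of $V'=V\setminus R$. Let $\mu_v$ be the expected total number of visits to $v\in V'$, and $\nu_u$ the expected number of particles that stop at $u\in R$. If $Q$ denotes the transition probabilities, then
$$\sum_{v'\in V'}\mu_{v'}Q(v',v)=\mu_v-1,\qquad\sum_{v'\in V'}\mu_{v'}Q(v',u)=\nu_u.$$
Take $C>0$ larger than all $\nu_u$. These equations and (5) give
$$C\sum_{u\in R}u^*u\sim\sum_{u\in R}(C-\nu_u)u^*u+\sum_{v\in V'}v^*v+\sum_{v\in V'}\mu_v\Delta_v.$$
The first two sums together have a positive definite diagonal Gram matrix. The third has a positive semidefinite one. ∎

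**3.2. Folded Newton polytopes.** For a word $w$, the *folded Newton polytope of $f$ along $w$* is
$$\mathcal N_w(f):=\operatorname{conv}\{\theta(\gamma)\mid\gamma\text{ a foldable walk on }P_w\text{ with label in }R(f)\}\subseteq\mathbb R^{|w|}.$$
It has one coordinate for each position of $w$, whereas (1) has one for each variable. With $\mathbf 1=(1,\dots,1)$ we put
$$W(f):=\{w\mid\mathbf 1\in\mathcal N_w(f)\}.$$
In particular, the empty word belongs to $W(f)$ exactly when it is a root.

**Lemma 3.5.** *Let $\gamma$ be a foldable walk on $P_w$ with label $v$, and let $p,q$ be words with $p^*q\sim v^*v$. Then there are foldable walks $\pi,\rho$ on $P_w$ with labels $p,q$ such that*
$$\theta(\pi)+\theta(\rho)=2\theta(\gamma).$$

*Proof.* The walk $\delta=\gamma^*\gamma$ is closed and has label $v^*v$. So one of its rotations has label $p^*q$. Write this rotation as $\pi^*\rho$, where $\pi,\rho$ have labels $p,q$. Rotation does not change crossing numbers, which gives the identity.

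Since $\delta^*=\delta$, two left folds take $\delta\delta$ first to $\delta$ and then to $\gamma$. Thus $\delta\delta$ is foldable. Both $\pi^*$ and $\rho$ are subwalks of it, and Lemma 2.5 applies. ∎

**Proposition 3.6.** *Every $R(f)$-mediated set $V$ is contained in $W(f)$.*

*Proof.* Fix $w\in V$ and $\xi\in\mathbb R^{|w|}$. Let $\Gamma$ be the finite set of foldable walks on $P_w$ with label in $V$. It contains the straight walk from $0$ to $|w|$, whose crossing vector is $\mathbf 1$. Let $\Gamma_\xi$ be the set of maximizers of $\langle\xi,\theta(\cdot)\rangle$ on $\Gamma$, and let $V_\xi\ne\varnothing$ be the set of their labels.

Suppose that $V_\xi$ contains no root. Let $\gamma\in\Gamma_\xi$ have label $v$, and apply Lemma 3.5 to the pair $p_v,q_v\in V$. We obtain $\pi,\rho\in\Gamma$ whose crossing vectors have average $\theta(\gamma)$. Both are therefore maximizers, so $p_v,q_v\in V_\xi$. Thus $V_\xi$ is $\varnothing$-mediated, contrary to Lemma 3.3.

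Hence for every $\xi$ there is a foldable walk $\gamma$ with label in $R(f)$ and $\langle\xi,\theta(\gamma)\rangle\ge\langle\xi,\mathbf 1\rangle$. By the separation theorem, $\mathbf 1\in\mathcal N_w(f)$. ∎

Call $w$ a *chain of $m$ chips* if $w=z_1\cdots z_m$ with nonempty words $z_s$, and for each $s$ there is a possibly empty suffix $y_s$ of $z_1\cdots z_{s-1}$ such that $y_sz_s$ is a chip of $f$. Thus $w$ is covered by $m$ chips, which may overlap. The empty word is the chain of zero chips. Let $C_t(f)$ be the set of chains of at most $t$ chips.

We can now state the main result, which strengthens [BCKP13, Proposition 3.7].

**Theorem 3.7.** *Let $f\in\mathbb R\langle\underline X\rangle$ and $\kappa=\kappa(f)$.*

(a) *Every word of every certificate for $f$ lies in $W(f)$. Hence $f\in\Theta^2$ if and only if $f\sim W(f)^*\,G\,W(f)$ for some positive semidefinite $G$.*

(b) *Every word in $W(f)$ satisfies (1).*

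(c) *$W(f)\subseteq C_\kappa(f)$.*

(d) *Suppose that $f$ has at most $N\ge1$ terms, degree at most $2d$, and degree at most $2k$ in each variable. Then $\kappa\le k$ and*
$$|W(f)|\le\min\Big\{\big((k+1)4^{\kappa}N\big)^{\kappa},\ \big(1+Nd(d+1)\big)^{\kappa}\Big\}.$$

*Proof.* (a) Combine Lemma 3.2 with Proposition 3.6. The set $W(f)$ is finite by (d).

For (b) and (c), let $w\in W(f)$ and write
$$\mathbf 1=\sum_{\gamma\in\Gamma}\mu_\gamma\theta(\gamma),\qquad\mu_\gamma>0,\quad\sum_{\gamma\in\Gamma}\mu_\gamma=1,\tag{6}$$
where $\Gamma$ consists of foldable walks $\gamma$ on $P_w$ with labels $u_\gamma\in R(f)$.

(b) For each $i$, add the coordinates of (6) over the edges labelled $X_i$. This gives $2\mathbf d(w)=\sum_\gamma\mu_\gamma\mathbf d(u_\gamma^*u_\gamma)$, which implies (1).

(c) We may assume $w\ne1$. All entries of the vectors $\theta(\gamma)$ are at most $\kappa$. So (6) shows that $\kappa\ge1$ and that the walks using any given edge have total weight at least $1/\kappa$.

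Put $b_0=0$. As long as $b_{s-1}<|w|$, consider the walks in $\Gamma$ that use edge $b_{s-1}+1$. Choose among them a walk $\gamma_s$ whose highest edge number $b_s$ is as large as possible. The process ends with $b_m=|w|$.

A walk in $\Gamma$ that uses edge $b_{s-1}+1$ uses no edge beyond $b_s$. So no walk uses two of the $m$ edges $b_0+1,\dots,b_{m-1}+1$. Adding weights gives $m/\kappa\le1$.

Let $z_s$ be the factor of $w$ in positions $b_{s-1}+1,\dots,b_s$. The edges used by $\gamma_s$ form an interval that contains $b_{s-1}+1$ and ends at $b_s$. The factor of $w$ on this interval is the label of a spine of $\gamma_s$, or the reversal of that label. In both cases it is a chip of $f$. Thus $w$ is a chain of $m\le\kappa$ chips.

(d) The inequality $\kappa\le k$ is (3). If $\kappa=0$, then $C_\kappa(f)=\{1\}$ and we are done. Otherwise Lemmas 2.3 and 2.6 show that the number of nonempty chips of $f$ is some $c\le2N4^{\kappa-1}$.

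To extend a chain, one chooses a chip and its prefix $y_s$. This prefix is empty or ends in the last letter of the chain built so far. A letter occurs at most $k$ times in a chip, so there are at most $k+1$ choices of prefix. Hence
$$|C_\kappa(f)|\le\big(1+(k+1)c\big)^\kappa\le\big((k+1)4^\kappa N\big)^\kappa.$$

For the other bound, each $z_s$ is a nonempty factor of one of at most $2N$ roots of length at most $d$. There are at most $Nd(d+1)$ such factors. Therefore
$$|C_t(f)|\le\big(1+Nd(d+1)\big)^t\quad\text{for all }t\ge0.\tag{7}$$
Taking $t=\kappa$ finishes the proof. ∎

**Example 3.8.** Let $f=u^*u$, where no two adjacent letters of $u$ are equal and $u\ne u^*$. No fold applies to $u$, so $\kappa(f)=1$ and $W(f)=\{u,u^*\}$. Condition (1) keeps $d!$ words for $u=X_1\cdots X_d$. In two variables it keeps $\binom{2m}{m}$ words for $u=(XY)^m$.

**Example 3.9.** The polynomial $f=1-4XYX+2X^2+X^2Y^4X^2$ is used in [BCKP13, Remark 3.16] to show that the Newton chip method misses words, namely $XY$ and $YX$. Its roots are $1$, $X$, $X^2Y^2$ and $Y^2X^2$. The folds $X^2Y^2\mapsto XY^2\mapsto XY$ give a walk on $P_{XY}$ with crossing vector $(2,2)$, and the root $1$ gives $(0,0)$. Their midpoint is $\mathbf 1$, so $XY\in W(f)$. The same holds for $YX$.

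**Remark 3.10.** Long words typically have small thickness, even over a fixed alphabet. Let $u$ be uniformly distributed among the words of any given length in $n\ge3$ letters. Then
$$\Pr[\kappa(u)\ge2L]\le3(2/3)^L\qquad(L\in\mathbb N).$$
Indeed, a sequence of left folds removing $i\ge1$ letters has at most $2^{i-1}$ possible patterns of lengths. Each pattern determines the removed letters from the remaining ones. So the probability that at least $L$ letters can be removed on the left is at most $\sum_{i\ge L}2^{i-1}3^{-i}=\frac32(2/3)^L$, and likewise on the right. Outside these two events, a foldable walk labelled $u$ has at most $2L-2$ steps off its spine.

**3.3. The algorithm.** Theorem 3.7(c) allows us to build the word list without enumerating the words in (1) and without solving linear programs. Step 4 below is the zero diagonal test of [BCKP13, Section 3.4], with the signs of the coefficients taken into account.

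> INPUT: $f\in\mathbb R\langle\underline X\rangle$ and an integer $t\ge\kappa(f)$, for instance $t=k$ from (3).
>
> STEP 1: Compute $R(f)$ by inspecting the rotations of the terms of $f$.
>
> STEP 2: Compute the chips of $f$ by applying folds to the roots until no new factor appears.
>
> STEP 3: Set $V:=C_t(f)$.
>
> STEP 4: While some $v\in V\setminus R(f)$ has no pair $p_v,q_v\in V$ satisfying (4), delete $v$ from $V$.
>
> OUTPUT: $M(f):=V$.

Algorithm 1: The folded Newton chip method.

**Corollary 3.11.** *The set $M(f)$ is contained in $W(f)$. It consists exactly of the words that occur in some certificate for some polynomial with the same roots as $f$. For fixed $t$ and rational $f$ with $\kappa(f)\le t$, given with its words written letter by letter, one can construct in polynomial time a semidefinite program that is feasible if and only if $f\in\Theta^2$.*

*Proof.* By Proposition 3.6 and Theorem 3.7(c), every $R(f)$-mediated set lies in $C_t(f)$. Step 4 never deletes an element of such a set, and its output is $R(f)$-mediated. So $M(f)$ is the largest $R(f)$-mediated set. In particular, $R(f)\subseteq M(f)\subseteq W(f)$.

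By Lemma 3.2, $M(f)$ contains the words of all certificates in question. Conversely, $\sum_{u\in R(f)}u^*u$ has the same roots as $f$, and by Proposition 3.4 one of its certificates uses every word of $M(f)$.

Step 2 searches through $O(d^2)$ factors of each root. By (7), Steps 3 and 4 handle polynomially many words, each of length at most $td$. The required program is $f\sim M(f)^*\,G\,M(f)$, $G\succeq0$. ∎

## 4. Optimality of the exponent

In this section we show that the order $N^k$ in Theorem 3.7 is attained, even when only the number of squares is counted. We take a dense polynomial that needs many squares and encode it sparsely by means of auxiliary variables.

**4.1. Two auxiliary results.** The first is a certificate for a familiar consequence of the tracial Hölder inequality.

**Lemma 4.1.** *Let $y_1,\dots,y_{2k}$ be symmetric nc polynomials and let $p$ be their product in some order. For every $\varepsilon>0$ there is $\lambda>0$ with*
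$$\lambda y_1^{2k}+\varepsilon\sum_{i=2}^{2k}y_i^{2k}\pm(p+p^*)\in\Theta^2.$$

*Proof.* Let $V$ be the set of all words of length $k$ in new letters $Z_1,\dots,Z_{2k}$, and let $R=\{Z_1^k,\dots,Z_{2k}^k\}$. A word $v\in V\setminus R$ has two different adjacent letters. Rotate $v^*v$ so that its midpoint falls between them. The result is $a^*b$, where $a,b\in V$ have different first letters. So $V$ is $R$-mediated.

By Proposition 3.4, $\sum_iZ_i^{2k}$ has a positive definite tracial Gram matrix on $V$. For any word $z$ of length $2k$, the polynomial $z+z^*$ has a symmetric Gram matrix on $V$. Hence $C\sum_iZ_i^{2k}\pm(z+z^*)\in\Theta^2$ for large $C$.

Take for $z$ the product of the $Z_i$ in the order defining $p$. Substitute $\tau^{2k-1}y_1$ for $Z_1$ and $y_i/\tau$ for the other $Z_i$, where $C\tau^{-2k}=\varepsilon$. Substitution of symmetric polynomials preserves $\Theta^2$. ∎

For $k\ge2$ and $m\ge1$, take variables $X_{ij}$ with $1\le i\le k$ and $1\le j\le m$. Put
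$$F_0=1,\qquad F_i=\sum_{j=1}^mX_{ij}F_{i-1}X_{ij}.$$
Then $F_k=\sum_{w\in U}w^*w$, where $U$ consists of the $m^k$ words $X_{1j_1}X_{2j_2}\cdots X_{kj_k}$.

**Lemma 4.2.** *Let $h$ be an nc polynomial of degree at most $2k$. For all sufficiently small $\varepsilon\ge0$, every certificate for $F_k+\varepsilon h$ has at least $m^k/2$ squares.*

*Proof.* First let $\varepsilon=0$. By Lemma 2.3 the roots of $F_k$ are the words in $U\cup U^*$. They have no repeated letters, so Theorem 3.7 shows that every certificate has a Gram matrix $G$ indexed by $U\cup U^*$.

For $v,w\in U$, the first indices of the letters of $v^*w$ read $k,\dots,1,1,\dots,k$. The only cyclic factors of length $k$ with pairwise different first indices are the two halves. So the only pairs $p,q\in U\cup U^*$ with $p^*q\sim v^*w$ are $(v,w)$ and $(w^*,v^*)$. Comparing coefficients and using the symmetry of $G$, we get
$$G_{v,w}+G_{v^*,w^*}=\delta_{v,w}\qquad(v,w\in U).$$
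Thus the identity matrix of order $m^k$ is the sum of two submatrices of $G$. It follows that $\operatorname{rank}G\ge m^k/2$.

Now suppose that, along a sequence $\varepsilon\to0$, the polynomials $F_k+\varepsilon h$ have certificates with fewer than $m^k/2$ squares. After passing to a subsequence, the number $r$ of squares is constant. By Theorem 3.7(a),(b), the polynomials $g_i$ in these certificates have degree at most $k$.

On the finite-dimensional space of such tuples, consider the map sending $(g_1,\dots,g_r)$ to the class of $\sum_ig_i^*g_i$ modulo commutators. It is continuous and homogeneous of degree two. By Lemma 2.1 it has no zero on the unit sphere. So our tuples are bounded, and a limit point is a certificate for $F_k$ with $r$ squares. This contradicts the first part. ∎

**4.2. Sparse polynomials that need many squares.**

**Theorem 4.3.** *For all $k,m\ge1$ there is $f\in\Theta^2$ with rational coefficients, at most $2k16^km$ terms and degree at most $2k$ in each variable, such that every certificate for $f$ has at least $m^k/2$ squares.*

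*Proof.* For $k=1$ take $f=X_1^2+\dots+X_m^2$. Its certificates consist of linear forms, and their Gram matrix is the identity.

Let $k\ge2$. Besides the $X_{ij}$, introduce variables $Y_{ij}$ and $S_{ij}$ with the same ranges of indices. Use the abbreviations $S_{i0}=0$, $T_0=1$ and $T_i=S_{im}$. Define the symmetric polynomials
$$a_{ij}=Y_{ij}-X_{ij},\qquad b_{ij}=S_{ij}-S_{i,j-1}-\tfrac12\big(X_{ij}T_{i-1}Y_{ij}+Y_{ij}T_{i-1}X_{ij}\big),$$
and put
$$h=1+\sum_{i,j}\big(X_{ij}^{2k}+Y_{ij}^{2k}\big),\qquad f=T_k+\varepsilon h+\lambda\sum_{i,j}\big(a_{ij}^{2k}+b_{ij}^{2k}\big).$$
The $a_{ij}$ and $b_{ij}$ have degree at most one in each variable, so $f$ has degree at most $2k$ in each variable. Its number of terms is at most
$$2+km(2+4^k+16^k)\le2k16^km.$$

*Choice of $\varepsilon$.* Let $\varphi$ be the $*$-homomorphism given by
$$\varphi(X_{ij})=\varphi(Y_{ij})=X_{ij},\qquad\varphi(S_{ij})=\sum_{l\le j}X_{il}F_{i-1}X_{il}.$$
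Then $\varphi(T_i)=F_i$ and $\varphi(a_{ij})=\varphi(b_{ij})=0$. So $\varphi(f)=F_k+\varepsilon\varphi(h)$, independently of $\lambda$. Applying $\varphi$ to a certificate does not increase its number of squares. By Lemma 4.2 we can therefore fix a rational $\varepsilon>0$ such that, for every $\lambda$, each certificate for $f$ has at least $m^k/2$ squares.

*Choice of $\lambda$.* Put $D_i=T_i-F_i$. Then $D_0=0$, and summing the definition of $b_{ij}$ over $j$ gives
$$D_i=\sum_{j=1}^m\Big(b_{ij}+\tfrac12\big(X_{ij}D_{i-1}Y_{ij}+Y_{ij}D_{i-1}X_{ij}\big)+\tfrac12\big(X_{ij}F_{i-1}a_{ij}+a_{ij}F_{i-1}X_{ij}\big)\Big).$$
By induction, $D_i$ is a linear combination of products of at most $2i$ factors. In each product exactly one factor is one of the $a$'s or $b$'s, and the others are $X$- or $Y$-variables.

Pad the products in $D_k$ with factors $1$ until each has $2k$ factors. As $D_k$ is symmetric, it is a linear combination of finitely many polynomials $p+p^*$, with $p$ such a product. Apply Lemma 4.1 to each of them, taking the $a$- or $b$-factor as $y_1$ and a sufficiently small number in place of $\varepsilon$. Adding the results, together with nonnegative multiples of the $2k$-th powers involved, gives
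$$D_k+\varepsilon h+\lambda\sum_{i,j}\big(a_{ij}^{2k}+b_{ij}^{2k}\big)\in\Theta^2$$
for all large $\lambda$. Choose such a $\lambda$ rational. Since $F_k$ is a sum of hermitian squares and $T_k=D_k+F_k$, we obtain $f\in\Theta^2$. ∎

**Corollary 4.4.** *Fix $k\ge1$. Consider the members of $\Theta^2$, in any number of variables, with at most $N$ terms and degree at most $2k$ in each variable. As $N\to\infty$, the worst case of each of the following quantities lies between two positive constant multiples of $N^k$:*

(a) *the least number of squares in a certificate;*

(b) *the least number of words in a certificate;*

(c) *the least order of a positive semidefinite $G$ with $f\sim B^*GB$, where $B$ may be any vector of nc polynomials.*

*Proof.* Factoring $G$ shows that quantity (a) is at most quantity (c), and (c) is clearly at most (b). Theorem 3.7 bounds (b) from above. Theorem 4.3 with $m=\lfloor N/(2k16^k)\rfloor$ bounds (a) from below. ∎

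## 5. Conclusions

The words of a $\Theta^2$-certificate satisfy a polytope condition with one coordinate for each position in the word. This condition implies the Newton cyclic chip condition and forces each word to be covered by at most $\kappa(f)$ chips. It yields an exact semidefinite formulation of polynomial size whenever the thickness is bounded.

For $N$ terms and a fixed bound $2k$ on the degree in each variable, the worst-case size of the smallest Gram matrix has order $N^k$. We have not determined how the best constant in front of $N^k$ depends on $k$.
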